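# READING OFF ONE OF SEVERAL MINIMIZERS FROM LASSERRE'S RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a polynomial on a subset of $[-1,1]^n$ defined by polynomial inequalities with an archimedean quadratic module. If the minimizer is unique, then the first moments of nearly optimal solutions of Lasserre's relaxations converge to it. We ask how many continuous functions of these solutions are needed if there are up to $s$ minimizers and at least one function has to come close to one of them. The exact answer is $n(s-\ell)+\ell$, where $\ell$ is the least digit sum of $s$ in a prime base. For example, five, six and seven minimizers require $4n+1$, $4n+2$ and $6n+1$ functions. If $s$ is a prime power or $n=1$, an optimal family comes from exponentially tilted means. In the other cases our proof is not constructive.

## 1. INTRODUCTION TO THE READ-OUT PROBLEM

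We fix integers $n,s\ge1$. We write $\mathbb R[\bar X]_k$ for the space of polynomials of degree at most $k$ in $X_1,\dots,X_n$, and $\mathbb R[\bar X]_k^*$ for its dual. Distances are taken in the maximum norm, and $Q:=[-1,1]^n$.

By a *problem* we mean the minimization of a polynomial $f$ on a nonempty set
$$S=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_m(x)\ge0\}\subseteq Q .$$
Put $g_0:=1$. Let $M_k$ consist of the sums $\sum_i\sigma_ig_i$ in which each $\sigma_i$ is a sum of squares and $\deg(\sigma_ig_i)\le k$. As in [Sch], we always assume that $N-\sum_iX_i^2\in M_k$ for some $N$ and $k$. The inclusion $S\subseteq Q$ is then a matter of scaling. We denote the minimum by $f^*$ and the set of minimizers by $S^*$. For large $k$, Lasserre's relaxation [Las] is

$$(P_k)\qquad\text{minimize }L(f)\quad\text{subject to}\quad L\in\mathbb R[\bar X]_k^*,\quad L(1)=1,\quad L(M_k)\subseteq[0,\infty).$$

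Its optimal values $P_k^*$ increase to $f^*$. A sequence of feasible solutions $L_k$ is *nearly optimal* if $L_k(f)\to f^*$. Our starting point is [Sch, Theorem 12].

**Theorem 1** (Schweighofer). *Let $(L_k)$ be nearly optimal and $e\in\mathbb N$. In $\mathbb R[\bar X]_e^*$, the distance from the restriction of $L_k$ to the set of integrals with respect to probability measures on $S^*$ tends to zero.*

If $S^*$ is a single point, it follows that the means $(L_k(X_1),\dots,L_k(X_n))$ converge to it [Sch, Corollary 13]. This way of finding the minimizer is continuous in $L_k$, is the same for all problems, and needs no decision about the rank of a matrix.

Schweighofer points out that symmetry gets in the way once there are two minimizers. In fact no other continuous formula can replace the mean. It would have to send the Dirac measures $\delta_{\pm1}$ close to $\pm1$, so it would send some mixture of them to $0$. But all these mixtures are optimal for $(X^2-1)^2$. We therefore allow several formulas, of which one has to be right, and ask how many are needed.

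**Definition 2.** A *read-out* is a sequence $\varphi=(\varphi_k)$ of continuous maps $\varphi_k:\mathbb R[\bar X]_k^*\to\mathbb R^n$. Let $r(n,s)$ be the least number of read-outs $\varphi^1,\dots,\varphi^r$ such that
$$\lim_{k\to\infty}\ \min_{1\le j\le r}\operatorname{dist}\bigl(\varphi_k^j(L_k),S^*\bigr)=0\tag{1}$$
for every problem with $\#S^*\le s$ and every nearly optimal sequence $(L_k)$.

Thus Schweighofer's corollary says that $r(n,1)=1$. Let $\ell(s)$ be the least number of terms in a representation of $s$ as a sum of powers of one prime, where $1$ counts as a power. This is the least digit sum of $s$ in a prime base. Our main result is the following.

**Theorem 3.** *For all $n,s\ge1$,*
$$r(n,s)=n\bigl(s-\ell(s)\bigr)+\ell(s).$$

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $r(n,s)$ | $1$ | $n+1$ | $2n+1$ | $3n+1$ | $4n+1$ | $4n+2$ | $6n+1$ | $12n+1$ | $12n+2$ | $12n+3$ | $15n+1$ |

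In particular, no finite family of read-outs serves all problems. The lower bound is not caused by the inexactness of the $L_k$ or by the read-outs being ignorant of $f$ (see Corollary 10).

On the positive side, the two-sided bounds of [Sch, Corollary 14] extend to several minimizers. Suppose that $S$ is convex and $\#S^*\le s$. Project the $r(n,s)$ points $\varphi_k^j(L_k)$ onto $S$ in the Euclidean metric, and let $u_k$ be the least value of $f$ at the projections. By (1), the intervals $[P_k^*,u_k]$ contain $f^*$ and shrink to it.

The usual way to obtain several minimizers is the extraction procedure of Henrion and Lasserre [HL], which rests on a rank condition. Nie [Nie] showed that this condition holds asymptotically when $S^*$ is finite. Klep, Povh and Volčič [KPV] proved robustness of the procedure, and Schlosser [Scl] gave convergence rates for linear read-outs. We know of no earlier study of the number $r(n,s)$.

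The closest earlier work is in topology. Motivated by Smale's study of root finding [Sma], one asks for the least number of open sets that cover the space of $s$-element subsets of $\mathbb R^n$, $n\ge2$, and on each of which the elements can be numbered continuously. Vassiliev [Vas] (for $n=2$) and Karasev [K1] proved the lower bound $(n-1)(s-\ell(s))+1$ for this *Schwarz genus*. The recent preprints [G1] and, for $n=2$, [G2] show that it is sharp. Our lower bound uses the Euler class of Vassiliev and Karasev. For the upper bound we share with [G1] the plan of working in the stable range (compare [KW]) and treating one prime at a time (compare [Öza]).

These results concern a covering space. There the transfer shows that nothing is lost at a prime $p$ on passing to a subgroup of index prime to $p$. In our problem atoms collide and disappear, the symmetric group does not act freely, and we have no such transfer. Our substitute is the main new step. We break the problem into pieces, each of which has a transfer because it is a suspension by the permutation representation. We do not need these transfers to be compatible, since we use them only to control Postnikov truncations, which are functorial anyway.

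Section 2 reduces Theorem 3 to a statement about measures with at most $s$ atoms. Section 3 gives $n(s-1)+1$ read-outs by elementary analysis, and Section 4 proves the lower bound. This settles the case where $s$ is a prime power or $n=1$. Sections 5 and 6 treat the remaining cases and use stable homotopy theory. We make no claim about rates of convergence or numerical conditioning.

## 2. FORMULATION AS A SELECTION PROBLEM

**Notation 4.** We put $[s]:=\{1,\dots,s\}$, $\ell:=\ell(s)$ and $a_+:=\max\{a,0\}$. Let $G$ be the symmetric group of $[s]$ and $\Delta\subseteq\mathbb R^s$ the standard simplex. Let $B$ be the set of probability measures on $Q$ with at most $s$ atoms, with the weak topology. It is the image of the polytope
$$Z:=\Delta\times Q^s$$
under the $G$-invariant map $(w,y)\mapsto\sum_iw_i\delta_{y_i}$.

An element of $B$ is determined by its moments up to degree $2s$. So we may regard $B$ as a compact semialgebraic subset of $\mathbb R[\bar X]_{2s}^*$. Being triangulable, it is a retract of a compact neighborhood $\Omega$.

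An *$\varepsilon$-selection of size $r$* is a family of continuous maps $\psi_1,\dots,\psi_r:B\to\mathbb R^n$ such that, for each $\mu\in B$, some $\psi_j(\mu)$ lies within $\varepsilon$ of an atom of $\mu$.

**Lemma 5.** *We have $r(n,s)\le r$ if and only if there is an $\varepsilon$-selection of size $r$ for every $\varepsilon>0$.*

*Proof.* Suppose that the selections exist. For $\mu\in B$ and $k\ge1$, put
$$h(x):=\Bigl(\int(1-k\|x-y\|)_+\,d\mu(y)-\tfrac1{2s}\Bigr)_+,\qquad\theta_k(\mu):=\frac{h\mu}{\int h\,d\mu}.$$
Since $\mu$ has an atom of mass at least $1/s$, this defines a continuous map $\theta_k:B\to B$. The ball of radius $1/k$ around any atom of $\theta_k(\mu)$ has $\mu$-mass at least $1/(2s)$.

Compose a retraction $\Omega\to B$ with $\theta_k$ and then with the maps of a $\frac1k$-selection. Extend the results to $\mathbb R[\bar X]_{2s}^*$ by Tietze's Theorem. For $k\ge2s$, we obtain $\varphi_k^j$ by applying these extensions to the restriction of $L$.

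Now let $(L_k)$ be nearly optimal for a problem with $\#S^*\le s$. By Theorem 1, the restrictions of the $L_k$ eventually lie in $\Omega$, and their retractions $\mu_k$ accumulate only at measures on $S^*$. Some $\varphi_k^j(L_k)$ is within $1/k$ of a point $x_k\in Q$ whose $\frac1k$-ball has $\mu_k$-mass at least $1/(2s)$. Every accumulation point $(x,\mu)$ of $(x_k,\mu_k)$ satisfies $\mu(\{x\})\ge1/(2s)$, whence $x\in S^*$. This proves (1).

Conversely, suppose that $r$ read-outs satisfy (1) but that for some $\varepsilon$ there is no $\varepsilon$-selection of size $r$. Then for each $k$ there is $\mu_k\in B$ such that all $\varphi_k^j(\mu_k)$ have distance more than $\varepsilon$ from $\operatorname{supp}\mu_k$. A subsequence converges to some $\mu\in B$. Take
$$g_i:=1-X_i^2\quad(1\le i\le n),\qquad f:=\prod_{a\in\operatorname{supp}\mu}\ \sum_{i=1}^n(X_i-a_i)^2 ,$$
so that $S^*=\operatorname{supp}\mu$. Let $L_k$ be integration with respect to $\mu_k$ along the subsequence, and with respect to $\mu$ otherwise. This sequence is nearly optimal. Along the subsequence, each point of $S^*$ is a limit of atoms of the $\mu_k$. Hence (1) fails. $\square$

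## 3. CONVERGENCE TO ONE OF SEVERAL MINIMIZERS: TILTED MEANS

For $\xi\in\mathbb R^n$ and $\mu\in B$, consider the tilted mean
$$\psi_\xi(\mu):=\frac{\int x\,e^{\langle\xi,x\rangle}\,d\mu(x)}{\int e^{\langle\xi,x\rangle}\,d\mu(x)} .$$
It is close to an atom unless two distant atoms receive comparable weights. We choose the vectors $\xi$ on very different scales, so that this cannot happen for too many of them.

**Lemma 6.** *Let $\varepsilon>0$, let $t_1$ be sufficiently large, and put*
$$t_{j+1}:=t_j^{2n+2},\qquad\xi_j:=(t_j^{2n},t_j^{2n-2},\dots,t_j^2).$$
*Then the maps $\psi_{\xi_j}$, $1\le j\le n(s-1)+1$, form a $2\varepsilon$-selection.*

*Proof.* Fix $\mu\in B$. Give each atom a coordinate number $0$, namely the logarithm of its mass. Call $j$ *bad for $0$* if two atoms differ in this coordinate by an amount in $[t_j,t_j^{2n+1}]$. For $1\le l\le n-1$, call $j$ *bad for $l$* if two atoms differ in coordinate $l$ by an amount in $[t_j^{-2n},t_j^{-1}]$.

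Fix $l$, and for each $j$ that is bad for $l$, join one such pair of atoms by an edge. If $t_1>s$, the amounts belonging to two different edges differ by a factor larger than $s$. A cycle would therefore violate the triangle inequality, so there are at most $s-1$ edges. Hence at most $n(s-1)$ indices are bad for some $l$. Choose another index $j$ and put $t:=t_j$.

Consider two atoms at distance more than $\varepsilon$, with coordinate differences $c_0,\dots,c_n$. The logarithm of the ratio of their tilted weights is
$$\Lambda=c_0+\sum_{l=1}^nt^{2(n+1-l)}c_l .$$
There are three cases.

- If $|c_0|>t^{2n+1}$, then $|\Lambda|\ge t^{2n+1}-2nt^{2n}$.
- If $|c_0|<t$ and there is a least $l\in\{1,\dots,n-1\}$ with $|c_l|>t^{-1}$, then $|\Lambda|\ge t^{2(n-l)+1}-2nt^{2(n-l)}-t-n$.
- Otherwise $|c_0|<t$ and $|c_l|<t^{-2n}<\varepsilon$ for $1\le l<n$. Then $|c_n|>\varepsilon$ and $|\Lambda|\ge\varepsilon t^2-t-n$.

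For large $t_1$ we get $|\Lambda|\ge t$ in each case. Let $y$ be an atom of largest tilted weight. Every atom farther than $\varepsilon$ from $y$ has relative weight at most $e^{-t}$. Therefore $\|\psi_{\xi_j}(\mu)-y\|\le\varepsilon+2se^{-t}\le2\varepsilon$. $\square$

**Corollary 7.** $r(n,s)\le n(s-1)+1$.

## 4. THE OBSTRUCTION CAUSED BY SYMMETRY

Let $F(\mathbb R^n,q)$ be the space of $q$-tuples of distinct points of $\mathbb R^n$, and $W_q\subseteq\mathbb R^q$ the space of vectors with coordinate sum zero.

**Theorem 8** (Vassiliev, Karasev). *Let $q$ be a power of the prime $p$, and $P$ a Sylow $p$-subgroup of the symmetric group on $q$ letters. The vector bundle over $F(\mathbb R^n,q)/P$ associated with $W_q^{\oplus(n-1)}$ has nonzero Euler class modulo $p$.*

This is [K1, Lemma 6]; see also [K2, Lemma 2.1 and Remark 2.2]. It is stated there for the full symmetric group, and restriction to $P$ is injective modulo $p$. For $n=1$ or $q=1$ the class is $1$.

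**Lemma 9.** *There is $\varepsilon>0$ with the following property. Let $\psi_1,\dots,\psi_r$ be continuous $G$-invariant maps to $\mathbb R^n$, defined for all $(w,y)\in Z$ with distinct $y_1,\dots,y_s$. Suppose that some $\psi_j(w,y)$ always lies within $\varepsilon$ of some $y_i$ with $w_i>0$. Then $r\ge n(s-\ell)+\ell$.*

*Proof.* Divide $[s]$ into blocks whose sizes $q_1,\dots,q_\ell$ are powers of one prime $p$. Let $P$ be a product of Sylow $p$-subgroups of the symmetric groups of the blocks, and put $W:=\bigoplus_bW_{q_b}^{\oplus(n-1)}$. By Theorem 8 and the Künneth formula, the mod $p$ Euler class $e$ of $W$ over $\bigl(\prod_bF(\mathbb R^n,q_b)\bigr)/P$ is nonzero. It remains nonzero over $C/P$ for some compact invariant polyhedron $C$. After shrinking and translating each factor, we can regard $C$ as a set of $s$-tuples of distinct points of $Q$. Choose $\varepsilon$ such that the points of each tuple have mutual distances larger than $4\varepsilon$.

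Next choose generic points $a_1,\dots,a_r\in\mathbb R^{n-1}$. They have the following property, familiar from the sharpness of Tverberg's Theorem [Tve].

$(*)$ If $q$ disjoint nonempty subfamilies have a common convex combination with positive coefficients, then together they have at least $n(q-1)+1$ members.

Indeed, such configurations of $m$ points depend on at most $(n-1)+n(m-q)$ parameters. This is less than $(n-1)m$ when $m\le n(q-1)$.

For $(w,y)\in\Delta\times C$, let $t_{ij}$ be the numbers
$$w_i\bigl(2\varepsilon-\|\psi_j(w,y)-y_i\|\bigr)_+$$
divided by their sum, which is positive. For each $j$, at most one $t_{ij}$ is nonzero. Put $u_i:=\sum_jt_{ij}$ and $v_i:=\sum_jt_{ij}a_j$. Subtract $1/s$ from each $u_i$, and from each $v_i$ the average over its block. This gives a $P$-equivariant map
$$\Delta\times C\to W_s\oplus W .$$
If $w\in\partial\Delta$, then $u$ and $w$ lie in a common proper face of $\Delta$. So the linear homotopy to the map $(w,y)\mapsto((w_i-1/s)_i,0)$ has no zero on $\partial\Delta\times C$. The relative Euler class of our map is therefore the product of the Thom class of $W_s$ with $e$. This is nonzero, so the map has a zero.

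At a zero, all $u_i$ equal $1/s$ and $v_i$ is constant on each block. Apply $(*)$ in each block to the disjoint sets $\{j\mid t_{ij}>0\}$. We obtain $r\ge\sum_b(n(q_b-1)+1)=n(s-\ell)+\ell$. $\square$

With Lemma 5, this proves the lower bound in Theorem 3. It also applies to maps that are given the objective function and an exact solution.

**Corollary 10.** *Let $S=Q$ be defined by $1-X_i^2\ge0$ $(1\le i\le n)$. Consider the pairs $(f,L)$ such that $\deg f\le2s$, $\#S^*\le s$, $P_{2s}^*=f^*$, and $L$ is optimal for $(P_{2s})$. For small $\varepsilon>0$, at least $n(s-\ell)+\ell$ continuous functions of $(f,L)$ are needed if one of them must always lie within $\varepsilon$ of $S^*$.*

*Proof.* For $(w,y)\in Z$ with distinct $y_i$, let $b_i$ be the squared Euclidean distance from $\bar X$ to $y_i$, and put
$$f:=\prod_ib_i+\sum_i\bigl(\tfrac1{2s}-w_i\bigr)_+\prod_{i'\ne i}b_{i'} .$$
This is a sum of squares whose zeros are the $y_i$ with $w_i\ge1/(2s)$. Normalizing $\sum_i(w_i-\frac1{2s})_+\delta_{y_i}$ gives an optimal $L$. The pair $(f,L)$ is a continuous $G$-invariant function of $(w,y)$, so Lemma 9 applies. $\square$

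## 5. DUALITY

From now on, $n\ge2$ and $s>1$ is not a prime power. We put
$$d:=ns-(n-1)\ell-1$$
and have to find $\varepsilon$-selections of size $d+1$. We have $s\ge2\ell+2$. This is clear for $s=6$, and for $s\ge10$ it follows from $\ell\le\log_2(s+1)$. Consequently
$$2d-1-\dim Z=(n-1)(s-2\ell)-2\ge0.\tag{2}$$

**Notation 11.** We write $\mathbb S$ for the sphere spectrum and $D(N)$ for the spectrum of maps from a pointed space $N$ to $\mathbb S$. A spectrum is *$c$-connective* if its homotopy groups vanish below degree $c$. A *Young subgroup* of $G$ consists of all permutations that preserve each block of some partition of $[s]$.

An index $i$ is *active* at $z=(w,y)\in Z$ if $w_i=\max_{i'}w_{i'}$. Let $T(z)$ be the set of all $y_i$ with $i$ active. Put $V:=\mathbb R^n$ and fix an integer $R$ that is large in terms of $n$ and $s$. For $U\subseteq[R]$ and a map $\kappa$ from $U$ to the subsets of $[s]$, let
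$$A_\kappa:=\{(z,x)\in Z\times Q^R\mid\text{for each }j\in U,\ x_j=y_i\text{ for some active }i\in\kappa(j)\}.$$
If $\kappa$ is constantly $[s]$, we write $A_U$. In particular $A_\emptyset=Z\times Q^R$.

For $H\le G$ and an $H$-invariant compact polyhedron $A\subseteq Z\times Q^R$, let $N(A)$ be the mapping cone of the inclusion of $(Z\times V^R)\setminus A$ into $Z\times V^R$, and put
$$h_H(A):=\Sigma^{nR}D\bigl(N(A)/H\bigr).$$
This is a finite spectrum, covariant in $A$ and contravariant in the orbit $G/H$. Note that $h_H(A_\emptyset)\simeq D((Z/H)_+)\simeq\mathbb S$.

The first lemma identifies $h_H(A)$ with the spectrum of stable approximate sections of $A/H\to Z/H$. Triangulate $Y:=Z/H$ and $Y\times Q^R$ so that the projection $\mathrm{pr}$ to $Y$ is simplicial and the finitely many sets $A/H$ under consideration are subcomplexes. The triangulations can be taken arbitrarily fine. For a simplex $\tau$ of $Y$, let $A(\tau)$ be the part of $A/H$ over the open star of $\tau$. It deformation retracts to the fiber over the barycenter of $\tau$. We order the simplices $\tau$ by inclusion of their stars.

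**Lemma 12.** *Naturally in the subcomplex $A/H$,*
$$h_H(A)\simeq\operatorname{holim}_\tau\Sigma^\infty A(\tau)_+ .$$

*Proof.* By Mayer–Vietoris for the open complements, $h_H(A)$ is the homotopy colimit of the values of $h_H$ on the closed simplices $\sigma$ of $A/H$.

The compact sets $\sigma\subseteq\mathrm{pr}(\sigma)\times Q^R$ have convex fibers over $\mathrm{pr}(\sigma)$ and a common section, which extends to a map $Y\to V^R$. Pushing radially away from this map shows that the inclusion of their complements is a weak equivalence. Since the pair $(V^R,V^R\setminus Q^R)$ has mapping cone $S^{nR}$, the value of $h_H$ on $\sigma$ is naturally the fiber of
$$D(Y_+)\to D\bigl((Y\setminus\mathrm{pr}(\sigma))_+\bigr).$$
This fiber is the homotopy limit of the diagram that equals $\mathbb S$ on the faces $\tau$ of $\mathrm{pr}(\sigma)$ and zero elsewhere.

Finite homotopy limits and colimits of spectra commute. Taking the colimit first, we get at $\tau$ the suspension spectrum of the nerve of $\{\sigma\mid\tau\subseteq\mathrm{pr}(\sigma)\}$. This nerve is a deformation retract of $A(\tau)$. $\square$

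Next we remove the weights $w$. Let $u:=\#U\ge1$ and $\emptyset\ne J\subseteq U$. Call $i$ *$J$-free* at $(y,x)\in V^s\times V^U$ if $y_i\ne x_j$ for all $j\in J$ with $i\in\kappa(j)$. Let $F_J$ be the closed set where no index is $J$-free. Let $N_J$ be the mapping cone of the inclusion of its complement into $V^s\times V^U$, and put
$$N_\kappa:=\operatorname{hocolim}_{\emptyset\ne J\subseteq U}N_J .$$

**Lemma 13.** *If $H$ preserves each $\kappa(j)$, then $N(A_\kappa)$ is $H$-homotopy equivalent to $\Sigma^{n(R-u)}N_\kappa$. Hence $h_H(A_\kappa)\simeq\Sigma^{nu}D(N_\kappa/H)$.*

*Proof.* The variables $x_j$ with $j\notin U$ contribute the suspension, and we drop them. Scaling $y$ and $x$ simultaneously allows us to replace $Q^s$ by $V^s$.

Let $O_J\subseteq\Delta\times V^s\times V^U$ be the open set where all active indices are $J$-free. The sets $O_{\{j\}}$ cover the complement of $A_\kappa$, and their intersections are the $O_J$. It remains to show that forgetting $w$ is an $H$-homotopy equivalence from $O_J$ to the complement of $F_J$.

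An equivariant section $w^0$ is obtained by taking $w_i^0$ proportional to the minimum of $1$ and the numbers $\|y_i-x_j\|$ with $j\in J$, $i\in\kappa(j)$. An index that is not $J$-free has $w_i^0=0$, so it cannot become active on the segment from $w$ to $w^0$. Thus the linear homotopy to the section stays in $O_J$. $\square$

The next lemma explains the value of $d$. Each additional block of a partition saves $n-1$ dimensions.

**Lemma 14.** *Let $\pi$ be a partition of $[s]$ into at least $\ell$ blocks, each preserved by $H$. If $U\ne\emptyset$ and $\kappa:U\to\pi$, then $h_H(A_\kappa)$ is $(-d)$-connective.*

*Proof.* By Lemma 13 and the Hurewicz Theorem, it suffices to show that the integral cohomology of $N_\kappa/H$ vanishes above degree $nu+d$. If $\kappa$ misses a block, all $F_J$ are empty and there is nothing to prove. So assume that $\kappa$ is onto.

We stratify $V^U$ in the manner of Fox and Neuwirth [FN]. For each block, sort lexicographically the points $x_j$ that $\kappa$ assigns to it. Record their weak order and the number of initial coordinates shared by consecutive points. The strata are relatively open convex sets, and the codimension $c$ of a stratum is the sum of the recorded numbers. If there are $u'$ distinct pairs $(\kappa(j),x_j)$ on the stratum, then
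$$c\le n(u-u')+(n-1)(u'-\#\pi).$$
Filter $V^U$ by the open unions of the strata of codimension at most $c$. Each $N_J/H$ is the mapping cone of an inclusion of open subsets of $(V^s/H)\times V^U$. By the Thom isomorphism, a stratum therefore contributes the cohomology of the same construction over that stratum, shifted up by $c$.

Over a stratum, $F_J$ is a disjoint union of finitely many graphs of maps into $V^s$. So $N_J/H$ becomes a wedge of quotients of $S^{ns}$ by finite groups, and it has no cohomology above degree $ns$. Moreover, it depends only on the image of $J$ in the set of the $u'$ distinct pairs. Taking images is adjoint to taking preimages, so the homotopy colimit may be formed over the nonempty subsets of this smaller set. That poset has dimension $u'-1$. The stratum thus contributes only in degrees at most
$$c+ns+u'-1\le nu+ns-1-(n-1)\#\pi\le nu+d.\qquad\square$$

Let $S^\rho$ be the one-point compactification of the permutation representation $\mathbb R^s$. The following is a fiberwise form of the relation between barycenter spaces and symmetric products of suspensions in [KK].

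**Lemma 15.** *If $U\ne\emptyset$, then $N(A_U)$ is $G$-homotopy equivalent to $S^\rho\wedge N'$ for a pointed $G$-CW complex $N'$ whose isotropy groups are Young subgroups.*

*Proof.* We use Lemma 13 and work fiberwise over $V^U$, in compactly generated spaces. Put
$$P_J:=\{(v,x)\in V\times V^U\mid v\ne x_j\text{ for all }j\in J\}.$$
The complement of $F_J$ is covered by the $s$ open sets on which a given index is $J$-free. The intersection over $I\subseteq[s]$ is the product of $V^{[s]\setminus I}$ with the fiber power $P_J^I$. The homotopy colimit of these powers is the fiberwise join $P_J^{*s}$. So the complement is equivalent to this join. The equivalence is equivariant, since the same argument applies to the fixed set of every subgroup.

The unreduced suspension of an $s$-fold join is the $s$-fold smash power of the unreduced suspension. Hence $N_J$ is equivalent to the fiberwise smash power of the unreduced suspension of $P_J$, with the base section collapsed to a point.

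Now $x\mapsto(1+\max_{j\in U}\|x_j\|,0,\dots,0)$ is a section of every $P_J$, and it has a product neighborhood. Collapsing the arc over it is a fiberwise pointed equivalence from the unreduced suspension to $S^1\wedge P_J$. Therefore
$$N_J\simeq S^\rho\wedge\bigl(P_J^{\wedge s}/V^U\bigr),$$
equivariantly and naturally in $J$. The last factor is a quotient of a semialgebraic $G$-set by a closed invariant semialgebraic subset, and its isotropy groups are Young subgroups. Taking the homotopy colimit over $J$ proves the claim. $\square$

We do not assert that this description is compatible with a change of $U$.

## 6. OPTIMAL READ-OUTS WHEN $s$ IS NOT A PRIME POWER

For a prime $p$, call a Young subgroup *$p$-Young* if the sizes of its blocks are powers of $p$. Such a group has at least $\ell$ blocks. The following construction is of the kind introduced by Oliver [Oli].

**Lemma 16.** *There is a $G$-CW complex $E$ of dimension at most $2^s+2$ whose isotropy groups are $p$-Young and such that $E^K$ is $\mathbb F_p$-acyclic for every $p$-Young subgroup $K$.*

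*Proof.* We treat the conjugacy classes of $p$-Young subgroups $K$ by decreasing order and attach cells of type $G/K$. These are free cells for the action of $\Gamma:=N_G(K)/K$ on $E^K$. They do not change the fixed sets treated before. First make $E^K$ $(m-1)$-connected and of dimension at most $m$, where $m$ is the maximum of $2$ and the dimension reached so far.

Consider a nontrivial $p$-subgroup of $\Gamma$. Its preimage in $G$ has the same orbits on $[s]$ as a $p$-Young subgroup $K'$ strictly containing $K$. As all isotropy groups are Young subgroups, its fixed set in $E^K$ is $E^{K'}$, which is acyclic.

Let $P$ be a Sylow $p$-subgroup of $\Gamma$, and suppose $P\ne1$. By Mayer–Vietoris, the set of points of $E^K$ with nontrivial stabilizer in $P$ is acyclic. The chain complex relative to this set consists of free $\mathbb F_pP$-modules, and its only homology is $H_m(E^K;\mathbb F_p)$, in the top degree. This module is therefore projective over $\mathbb F_pP$, and hence over $\mathbb F_p\Gamma$. If $P=1$, every $\mathbb F_p\Gamma$-module is projective.

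After we wedge on infinitely many free orbits of $m$-spheres, the module is free. By the Hurewicz Theorem it can then be killed by free $(m+1)$-cells. There are at most $2^s$ classes, which gives the bound on the dimension. $\square$

Let $\Phi$ be a contravariant functor to spectra, defined at least on the orbits $G/H$ with $H$ $p$-Young. We write $\Phi^E$ for its homotopy limit over the orbits mapping to $E$. The skeleta of $E$ give a finite spectral sequence
$$H_G^i(E;\pi_j\Phi)\Longrightarrow\pi_{j-i}\Phi^E,\tag{3}$$
which starts with Bredon cohomology (see [May]). The construction $\Phi\mapsto\Phi^E$ commutes with finite homotopy colimits. We write $\Phi_{\ge-d}$ for the $(-d)$-connective cover of $\Phi$, taken at each orbit.

**Lemma 17.** *Let $U\ne\emptyset$, and let $\Phi(G/H)$ be the $p$-completion of $h_H(A_U)$. Then $\Phi(G/G)\to\Phi^E$ is an equivalence, and $(\Phi_{\ge-d})^E$ is $(-d)$-connective.*

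*Proof.* Put $\mathcal M:=\pi_j\Phi$. Its values on orbits are finitely generated modules over the $p$-adic integers. Let $\tilde E$ be the mapping cone of $E_+\to S^0$. We show by induction on the order of a Young subgroup $K$ that
$$\tilde H_K^*(\tilde E;\mathcal M)=0.\tag{4}$$
For $K=G$, this and (3) give both assertions.

Suppose first that $K$ is not $p$-Young. It has a block whose size $b$ is not a power of $p$. If $a$ is the largest power of $p$ below $b$, then $\binom ba$ is prime to $p$. Splitting the block accordingly gives a Young subgroup $H<K$ of index prime to $p$.

Embed $K/H$ as an orbit in $\mathbb R^s$. Collapsing the complement of small balls around it gives a $K$-map $S^\rho\to(K/H)_+\wedge S^\rho$. Its composite $\theta$ with the projection to $S^\rho$ has degree $[K:H]$. By Lemma 15, we obtain for every $K$-set $O$ with Young isotropy groups natural maps
$$\mathcal M(O)\to\mathcal M(O\times K/H)\to\mathcal M(O).$$
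Their composite is induced by $\theta$ on $(S^\rho\wedge N'\wedge O_+)/K$. Filter this space by the cells of $N'\wedge O_+$. The quotients are wedges of suspensions of spaces $S^\rho/K'$ with $K'$ a Young subgroup. If $K'\ne1$, then $S^\rho/K'$ is the compactification of a closed chamber, hence contractible. If $K'=1$, then $\theta$ has degree prime to $p$. So the composite is an isomorphism. The cochain complex in (4) is thus a retract of the one for $H$, and (4) follows by induction.

Now let $K$ be $p$-Young. Let $W$ be the sum of countably many copies of the orthogonal complement of $(\mathbb R^s)^K$. The isotropy groups of the unit sphere $S(W)$ are proper Young subgroups of $K$. By induction, $\tilde E\wedge S(W)_+$ has trivial cohomology. We may therefore replace $\tilde E$ in (4) by $\tilde E\wedge S^W$.

Comparing fixed sets shows that the inclusion of $\tilde E^K\wedge S^W$ into this space is a $K$-homotopy equivalence. The cochains of the smaller space are the homomorphisms from the reduced chain complex of $\tilde E^K$ to the Bredon cochains of $S^W$. The former is a bounded complex of free abelian groups that is acyclic modulo $p$. The latter are products of finitely generated modules over the $p$-adic integers. So the complex of homomorphisms is acyclic. $\square$

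For a diagram $C$ that is contravariant in $U$, let $|C|$ be its homotopy colimit over all nonempty $U\subseteq[R]$. Let $|C|_d$ be the one over the nonempty $U$ with $\#U\le d+1$.

**Lemma 18.** *The map $\pi_0|h_G(A_\bullet)|_d\to\pi_0h_G(A_\emptyset)=\mathbb Z$ is onto.*

*Proof.* The spectra are finite, so it suffices to prove this after completion at each prime $p$. Let all spectra be completed, and take $E$ from Lemma 16. Put $\Phi(G/H,U):=h_H(A_U)$. For $H$ $p$-Young and $U\neq\emptyset$, put
$$C(G/H,U):=\operatorname{hocolim}_\pi\ \bigvee_{\kappa:U\to\pi}h_H(A_\kappa).$$
Here $\pi$ runs through the partitions of $[s]$ into at least $\ell$ blocks that are each preserved by $H$, ordered by coarsening. This is a functor of $G/H$ and $U$, and the inclusions $A_\kappa\subseteq A_U$ define a natural map $C\to\Phi$. By Lemma 14, $C$ is $(-d)$-connective. So the map factors naturally through $\Phi_{\ge-d}$.

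Fix $H$ and $\pi$, and take the homotopy colimit of the wedges over $U$. By Lemma 12, the result is a homotopy limit over $\tau$ of suspension spectra of $R$-fold joins. The set being joined is the nonempty finite set of pairs $(I,y_i)$ with $I\in\pi$ and $i\in I$ active. Such a join is $(R-2)$-connected. Hence the map to $h_H(A_\emptyset)$ has an $(R-1-\dim Z)$-connective fiber.

The poset of the partitions $\pi$ is contractible, because the orbits of $H$ form its least element. So $|C(G/H,\bullet)|\to h_H(A_\emptyset)$ has an $(R-1-\dim Z)$-connective fiber, too. Since $R>\dim Z+\dim E$, the element $1\in\pi_0\,\Phi(\bullet,\emptyset)^E$ comes from $\pi_0|C^E|$. Therefore it comes from $\pi_0|(\Phi_{\ge-d})^E|$.

The cofiber of $|(\Phi_{\ge-d})^E|_d\to|(\Phi_{\ge-d})^E|$ is built from the spectra
$$\Sigma^{\#U-1}\bigl(\Phi_{\ge-d}(\bullet,U)\bigr)^E\qquad(\#U\ge d+2).$$
These are $1$-connective by Lemma 17. Thus $1$ comes from $\pi_0|(\Phi_{\ge-d})^E|_d$, and hence from $\pi_0|\Phi^E|_d$. Again by Lemma 17, this last group is $\pi_0|h_G(A_\bullet)|_d$. Evaluating at a point of $E$ shows that the element obtained maps to $1\in\pi_0h_G(A_\emptyset)$. $\square$

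It remains to turn this stable class into maps. We use the following result of Lacher [Lac] and Haver [Hav].

**Theorem 19** (Lacher, Haver). *Let $\beta:Y\to B$ be a continuous surjection of compact metric absolute neighborhood retracts with contractible fibers. Then there are continuous maps $g:B\to Y$ such that $\beta\circ g$ is arbitrarily close to the identity.*

*Proof of Theorem 3.* The lower bound follows from Lemmas 5 and 9. If $n=1$ or $\ell=1$, it agrees with Corollary 7. In the remaining cases we construct an $\varepsilon$-selection of size $d+1$, which suffices by Lemma 5.

Take a fine triangulation of $Y:=Z/G$ as in Lemma 12. Let $\mathcal A$ be the homotopy colimit of the spaces $A_U/G$ with $1\le\#U\le d+1$, and $\mathcal A(\tau)$ its part over the open star of $\tau$. The space $\mathcal A(\tau)$ is equivalent to the $d$-skeleton of the $R$-fold join of a set $T(z)$, so it is $(d-1)$-connected.

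Let $\mathcal F(\tau)$ be the homotopy fiber of $\Omega^\infty\Sigma^\infty\mathcal A(\tau)_+\to\Omega^\infty\mathbb S$ over $1$. Lemmas 12 and 18 say that $\operatorname{holim}_\tau\mathcal F(\tau)$ is nonempty. By Freudenthal's Theorem, the natural map $\mathcal A(\tau)\to\mathcal F(\tau)$ is $(2d-1)$-connected. By (2), the poset of simplices has dimension at most $2d-1$. So there is no obstruction to lifting, and $\operatorname{holim}_\tau\mathcal A(\tau)$ is nonempty.

A point of this homotopy limit is a continuous map $Y\to\mathcal A$ that sends the barycentric simplex of each chain $\tau_0\supset\dots\supset\tau_m$ into $\mathcal A(\tau_m)$. In coordinates, it assigns to $z\in Y$ a point $(z',x)\in Y\times Q^R$ and numbers $\lambda_U\ge0$ with sum $1$, such that:

- $z$ and $z'$ lie in a common star;
- the sets $U$ with $\lambda_U>0$ form a chain;
- if $\lambda_U>0$ and $j\in U$, then $x_j\in T(z')$.

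For $1\le i\le d+1$, consider the closed set of those $z$ for which some $U$ with $\#U=i$ has $\lambda_U\ge1/(d+1)$. On this set $U$ is unique and locally constant. Define $\psi_i(z):=x_{\min U}$ there, and extend $\psi_i$ continuously to $Y$. The $d+1$ closed sets cover $Y$. So for each $z$, some $\psi_i(z)$ lies in $T(z')$.

Finally, consider the map $\beta:Y\to B$ from Notation 4. Its fiber over $\mu$ is contractible. To see this, choose at each atom of $\mu$ an index of largest weight, and move the weights of the other indices at this atom linearly to it. Modulo $G$ this does not depend on the choices and is continuous. Then move the points $y_i$ with $w_i=0$ linearly to the origin.

Take $g$ from Theorem 19. For each $\mu\in B$, some $\psi_i(g(\mu))$ is an atom of mass at least $1/s$ of a measure $\beta(z')$, where $z'$ is close to $g(\mu)$. If the triangulation is fine and $\beta\circ g$ is close to the identity, the Wasserstein distance between $\beta(z')$ and $\mu$ is less than $\varepsilon/s$ for all $\mu$. The atom then lies within $\varepsilon$ of $\operatorname{supp}\mu$. Hence the maps $\psi_i\circ g$ form an $\varepsilon$-selection of size $d+1=n(s-\ell)+\ell$. $\square$
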